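# The Number of Turns Needed to Approach Pareto-Optimal Allocations by Picking Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouveret and Lemaître proved that, under additive preferences, any Pareto-optimal allocation of indivisible goods can be generated by a sequence of sincere choices (or picking sequence). Such a sequence may have to change agent at every step. We determine how far it can be simplified, counting consecutive picks by the same agent as one *turn*. There are $N\ge2$ agents and $M\ge N$ objects. A sequence tailored to the instance must give each agent a fraction $1/\alpha$ of her utility in a given Pareto-optimal allocation. Let $\Lambda=\log_\alpha(1+(\alpha-1)M/N)$. For fixed $\delta>0$ and $1<\alpha\le(1-\delta)N$, the worst-case number of turns is $\Theta(N+N\Lambda/\alpha)$. If the guarantee must hold for all utilities compatible with the agents' rankings, it is $\Theta(N\Lambda)$ for every $\alpha>1$. Finally, one turn per agent achieves the factor $\min\{N,7(1+\ln M)\}$, whereas no number of turns independent of $M$ achieves a factor below $N$.

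## 1 Introduction

A simple way to divide indivisible objects is to call the agents in a prescribed order and let each one take her favourite remaining object. Brams and King [7] related this protocol to efficiency under ordinal preferences. Bouveret and Lemaître [6] studied it under numerical additive preferences. They showed that all Pareto-optimal allocations are *sequenceable*, that is, generated by some sequence, and that so are all competitive equilibria from equal incomes (CEEI). Beynier *et al.* [4] later characterized sequenceability in terms of cycle deals.

These results say nothing about how complicated the sequence has to be. An agent who picks a hundred objects in a row is consulted only once, so the amount of interaction is the number of *turns*, or runs of consecutive picks by one agent. This quantity resembles the number of cuts in cake-cutting [11]. Can the result of [6] be strengthened so that a few turns per agent suffice, at least approximately? This combines the two directions with which [6] closes: restricted sequences, and the loss of welfare they cause (the *price of sequenceability*).

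Several restrictions have been considered before. Aziz *et al.* [1, 2] study the complexity of reaching an assignment or a level of welfare with balanced or alternating sequences. Bei *et al.* [3] bound the loss of welfare of round-robin. The closest work is by Bouveret *et al.* [5], who give each agent a single turn and optimize expected welfare over random profiles. We know of no earlier worst-case trade-off between the number of turns and the distance to the Pareto frontier.

We establish this trade-off. As in [6], the sequence may depend on the preferences and on the target allocation. Each agent must obtain a fraction $1/\alpha$ of her target utility, either for her actual weights (*numerical* guarantee) or for all weights compatible with her ranking (*ordinal* guarantee). For $M\ge N\ge2$ and $\alpha>1$, let
$$\Lambda=\log_\alpha\Big(1+(\alpha-1)\frac MN\Big)\ \ge 1 .$$

| Guarantee | Range | Worst-case number of turns |
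|---|---|---|
| ordinal | $\alpha>1$ | $\Theta(N\Lambda)$ |
| numerical | $1<\alpha\le(1-\delta)N$ | $\Theta(N+N\Lambda/\alpha)$ |
| numerical | $\alpha\ge N$ | $N$ |

The constants are absolute, except that the lower bound in the second row depends on $\delta>0$. In particular, a factor $1+\varepsilon$ with $\varepsilon\le1/3$ costs $\Theta\big(\frac N\varepsilon\log(1+\frac{\varepsilon M}{N})\big)$ turns.

Section 2 fixes the notation, and Section 3 gives the lower bounds. Sections 4 and 5 match them for ordinal and numerical guarantees respectively. Section 6 treats sequences with one turn per agent, and Section 7 draws the consequences for the price of sequenceability.

## 2 Model and Definitions

An instance has $N\ge2$ agents and $M\ge N$ objects. Agent $i$ gives a weight $W(i,\ell)\ge0$ to object $\ell$, and her utility for a set $S$ is $u_i(S)=\sum_{\ell\in S}W(i,\ell)$. An *allocation* $\vec\pi=\langle\pi_1,\dots,\pi_N\rangle$ is a partition of the objects into shares. It is *Pareto-optimal* if no allocation is at least as good for all agents and better for one. It is *CEEI* if, for some prices in $[0,1]$, each $\pi_i$ is a best set for $i$ among those costing at most 1.

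A *sequence* is a list of $M$ agents. It *generates* an allocation by letting each listed agent take a remaining object of highest weight for her.

**Definition 1.** A *turn* of a sequence is a maximal run of consecutive occurrences of the same agent.

**Definition 2.** Allocation $\vec\rho$ *$\alpha$-approximates* $\vec\pi$ if $\alpha\,u_i(\rho_i)\ge u_i(\pi_i)$ for all $i$. It does so *ordinally* if, for all $i$ and all $x>0$,
$$\alpha\,\big|\{\ell\in\rho_i:W(i,\ell)\ge x\}\big|\ \ge\ \big|\{\ell\in\pi_i:W(i,\ell)\ge x\}\big| .$$

Integrating over $x$ shows that the ordinal condition implies the numerical one. It does so even after each agent's weights undergo a nondecreasing transformation fixing 0.

**Definition 3.** $T(N,M,\alpha)$ is the least $k$ such that, in every instance, every Pareto-optimal allocation is $\alpha$-approximated by an allocation generated in at most $k$ turns. $T^{\rm ord}(N,M,\alpha)$ is its counterpart for ordinal approximation.

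**Observation 1.** $T^{\rm ord}\ge T\ge N$, since the target may give positive utility to every agent.

Our lower bounds hold however ties are broken. Our upper bounds hold for arbitrary target allocations, and use three conventions.

- Each agent has a fixed strict ranking refining her weights. The words "better" and "best" refer to it.
- A partial sequence is completed by letting its last agent take all remaining objects, which adds no turn.
- For numerical guarantees, agents with $u_i(\pi_i)=0$ are ignored.

## 3 Lower bounds

The obstacle is that agents may agree on the broad order of the objects while disagreeing locally.

**Example 1.** Consider the following weights, with one row per agent:
$$\left(\begin{array}{cc|cccccc}\mathbf 6&3&\mathbf 2&\mathbf 2&\mathbf 2&1&1&1\\ 3&\mathbf 6&1&1&1&\mathbf 2&\mathbf 2&\mathbf 2\end{array}\right)$$
Every sequence exhausts the left part before touching the right part. The allocation in bold requires a change of agent inside each part, hence three turns.

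We now generalize this example. Fix reals $1<\gamma<\lambda$ and an integer $L\ge1$. For each agent $i$ and each $s\in\{0,\dots,L-1\}$, create a set $X_{i,s}$ of $m_s=\lceil\lambda^s\rceil$ objects. They have weight $\lambda^{-s}$ for $i$ and weight $\lambda^{-s}/\gamma$ for the other agents. We call $\bigcup_iX_{i,s}$ *layer* $s$. Worthless objects may be added to bring the total to $M$.

The target $\vec\pi$ gives each $X_{i,s}$ to $i$, so every agent has utility $\mu=\sum_s m_s\lambda^{-s}\ge L$. It maximizes the sum of utilities, hence is Pareto-optimal. It is also CEEI. Price the objects of layer $s$ at $\lambda^{-s}/\mu$ and the worthless ones at 0. Each share then costs 1, and no affordable set is worth more than $\mu$ to anyone.

Since $\gamma<\lambda$, all agents strictly prefer each layer to the next, so the layers are consumed in order. If a sequence has $k$ turns and $t_s$ distinct agents pick in layer $s$, then
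$$\sum_s(t_s-1)\le k-1. \tag{1}$$

Finally, suppose that $\lambda=\alpha^p$ for an integer $p\ge2$. Then $\lambda-1\ge p(\alpha-1)$, so
$$m_0+\dots+m_{s-1}\ \le\ \frac{2(\lambda^s-1)}{p(\alpha-1)} . \tag{2}$$
Thus $L=\lfloor\Lambda/p\rfloor$ layers use at most $M$ objects. The bounds below are trivial when this number is 0.

**Proposition 1.** *Let $\delta>0$, $c=\lceil2/\delta\rceil$ and $1<\alpha\le(1-\delta)N$. Then*
$$T(N,M,\alpha)\ \ge\ \frac{\delta N}{4\alpha}\Big\lfloor\frac{\Lambda}{c+1}\Big\rfloor .$$
*This many turns may be needed merely to obtain a fraction $1/\alpha$ of the total utility of a CEEI allocation.*

*Proof.* In layer $s$, at most $t_sm_s$ objects go to the agent who values them most. The layer therefore yields a total utility of at most $m_s\lambda^{-s}\big(N/\gamma+(1-1/\gamma)t_s\big)$. Using (1), $m_s\lambda^{-s}\le2$ and $\mu\ge L$, any $\vec\rho$ generated in $k$ turns satisfies
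$$\frac{\sum_iu_i(\rho_i)}{N\mu}\ \le\ \frac1\gamma+\Big(1-\frac1\gamma\Big)\frac1N\Big(1+\frac{2(k-1)}{L}\Big). \tag{3}$$
Take $\gamma=\alpha^c$, $\lambda=\alpha^{c+1}$ and $L=\lfloor\Lambda/(c+1)\rfloor$. If the left side is at least $1/\alpha$, then
$$1+\frac{2(k-1)}L\ \ge\ \frac N\alpha\Big(1-\frac{\alpha-1}{\gamma-1}\Big)\ \ge\ \frac N\alpha\Big(1-\frac\delta2\Big).$$
As $1\le(1-\delta)N/\alpha$, we obtain $2(k-1)/L\ge\delta N/(2\alpha)$. ∎

Letting $\gamma$ and $L$ grow in (3), with $k$ fixed, also gives the following.

**Corollary 1.** *For fixed $N$ and $1<\alpha<N$, $T(N,M,\alpha)$ tends to infinity with $M$.*

For ordinal guarantees, the same instances give a stronger bound.

**Proposition 2.** *For every $\alpha>1$, $T^{\rm ord}(N,M,\alpha)\ge\frac{3N}{14}\lfloor\Lambda/7\rfloor$.*

*Proof.* Take $\gamma=\alpha$, $\lambda=\alpha^7$ and $L=\lfloor\Lambda/7\rfloor$. Write $S_s=m_0+\dots+m_s$, with $S_{-1}=0$. By Definition 2 with $x=\lambda^{-s}$, each agent receives at least $S_s/\alpha$ objects from layers $0,\dots,s$.

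Now count the $NS_{s-1}$ objects that precede layer $s$. Each agent receives at least $S_{s-1}/\alpha$ of them. The $N-t_s$ agents who do not pick in layer $s$ each receive at least $S_s/\alpha$. Hence, by (2),
$$(N-t_s)\,m_s\ \le\ (\alpha-1)NS_{s-1}\ \le\ \tfrac27Nm_s .$$
So $t_s-1\ge5N/7-1\ge3N/14$, and (1) concludes. ∎

## 4 Ordinal guarantees

We first show that simple demands can be met exactly with few turns.

**Definition 4.** A *request* consists of an agent, an integer *quota*, and a set of *acceptable* objects forming an initial segment of her ranking. A family of requests is *feasible* in a set $R$ if the requests can be given disjoint sets of acceptable objects of $R$, with sizes equal to their quotas.

An agent may have several requests. A partial sequence *serves* the family if its picks can be distributed among the requests so that each request gets exactly its quota, in acceptable objects picked by its agent.

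**Proposition 3.** *Any $n\ge1$ requests that are feasible in the set of available objects can be served in at most $2n-1$ turns.*

The proof adapts the induction on tight sets that Halmos and Vaughan [9] used for Hall's theorem. That theorem says here that a family is feasible if and only if the requests of each subfamily together accept at least as many objects as the sum of their quotas.

*Proof.* The case $n=1$ is immediate. For $n\ge2$, let the agent of the first request pick, reducing its quota each time, as long as the quota is positive and the pick leaves the family feasible. By feasibility, all these picks are acceptable. If the quota reaches 0, induction gives at most $1+(2n-3)$ turns.

Otherwise, her next pick would violate Hall's condition for a nonempty subfamily $F$. The first request is not in $F$: for a subfamily containing it, demand drops by one and supply by at most one. So the set $\Gamma$ of currently available objects acceptable to some member of $F$ has exactly the size of the total quota of $F$.

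Every feasible assignment gives $\Gamma$ to $F$, so the other requests are feasible outside $\Gamma$. By induction we serve $F$, which consumes exactly $\Gamma$, and then the other requests. This takes at most $1+(2|F|-1)+(2(n-|F|)-1)=2n-1$ turns. ∎

**Example 2.** The bound is exact. Let $n$ agents rank the same $n$ objects first. Each agent accepts these and one private object, and has quota 2. Every agent must then appear once among the first $n$ picks and once among the last $n$, which takes $2n-1$ turns.

Grouping each share geometrically now matches Proposition 2.

**Proposition 4.** *For every $\alpha>1$, every allocation can be ordinally $\alpha$-approximated in at most $4N\Lambda$ turns.*

*Proof.* Let $b_0=0$ and $b_{j+1}=\lfloor\alpha b_j\rfloor+1$. For each agent $i$ and each $j\ge1$ with $b_j\le|\pi_i|$, create a request of quota $b_j-b_{j-1}$. It accepts the objects at least as good as the $b_j$-th best object of $\pi_i$. The allocation $\vec\pi$ shows that these requests are feasible, so Proposition 3 applies.

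Suppose that $\pi_i$ contains $t\ge1$ objects of weight at least $x$, and let $b_j\le t<b_{j+1}$. The first $j$ requests of $i$ give her $b_j\ge t/\alpha$ objects of weight at least $x$, as required.

To count the requests, put $y_j=1+(\alpha-1)b_j$. We have $b_{j+1}-b_j\ge\max\{1,(\alpha-1)b_j\}\ge y_j/2$, so $y_{j+1}\ge y_j(\alpha+1)/2\ge y_j\sqrt\alpha$. Agent $i$ thus has at most $2\log_\alpha(1+(\alpha-1)|\pi_i|)$ requests. By concavity,
$$\sum_i\log_\alpha\big(1+(\alpha-1)|\pi_i|\big)\le N\Lambda, \tag{4}$$
so there are at most $2N\Lambda$ requests in all. ∎

## 5 Numerical guarantees

Proposition 4 also matches Proposition 1 when $\alpha$ is bounded. For large $\alpha$, we must save a further factor $\alpha$.

**Proposition 5.** *For $\alpha\ge120^5$, every allocation can be $\alpha$-approximated in at most $3N+90N\Lambda/\alpha$ turns.*

The idea is to cut each share into slices, and to let an agent collect the worth of a whole slice in one long turn. This may destroy other slices. We rescue those beforehand with small requests, and then show that few of these requests are really needed. We have not optimized the constants.

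*Proof.* Let $\beta=\lfloor\alpha^{1/5}\rfloor\ge120$, so that $\beta^5\le\alpha\le\beta^6$. Scale the weights so that $u_i(\pi_i)=1$.

**Slices.** Agent $i$ is *modest* if the best object of $\pi_i$ weighs at least $1/\alpha$. She then has one request, of quota 1, accepting this object and the better ones. This object is the *reserve* of the request.

For any other agent $i$, number the objects of $\pi_i$ from best to worst. For each $s\ge2$ with $|\pi_i|>3\beta^s$, the *slice of index $s$* consists of the objects numbered in $(\beta^s,\beta^{s+1}]$. Its first $2\beta^s$ objects form its *head* and the others its *tail*. Its *worth* $w$ is the weight of its tail for $i$.

If $i$ has $d_i$ slices, then $d_i\le\log_\beta|\pi_i|$. By (4),
$$D:=\frac{10}{\alpha}\sum_id_i\ \le\ \frac{60N\Lambda}{\alpha}.$$

The objects of $\pi_i$ lying in no tail are of two kinds. The first $3\beta^2$ weigh at most $3\beta^2/\alpha\le1/5$ together. The others are numbered in $(\beta^s,3\beta^s]$ for some $s\ge3$. Such a group follows a full tail of at least $\frac23\beta^s$ better objects, so it weighs at most three times as much as that tail. The worths of $i$'s slices therefore sum to at least $1/5$. We discard the slices of worth below $1/(10d_i)$, which leaves a total worth of at least $1/10$.

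Each remaining slice of index $s$ has a request of quota $\beta^{s-2}$. It accepts the objects at least as good as the last object of the head, and its *reserve* is the head. Serving it yields utility at least $w/\beta^3$. All reserves are disjoint.

**Launching requests.** We first build a plan, in stages, without making any actual pick. The plan maintains a set $R$, initially containing all objects. During a stage, some requests are *launched* and hold objects of $R$. The set $Z$ of held objects starts empty at each stage, and we maintain:

> (P) Each held object is acceptable to the request holding it, and the agent of that request finds it better than every object of $R\setminus Z$.

A launched request will always have at least its quota of reserve objects in $R$. It acquires its quota one object at a time, as follows.

If $R\setminus Z$ contains an acceptable object, the request takes the best object of $R\setminus Z$. Otherwise, all its reserve objects in $R$ are held, and at least one is held by another request. It takes that object, and the dispossessed request repeats the procedure. Both moves preserve (P). Each transfer increases the number of objects held by the request in whose reserve they lie. The procedure therefore stops, and it adds exactly one object to $Z$.

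**The plan.** Initially, all undiscarded slices are *waiting*. A slice stops waiting when its request is launched. At the start of each stage, every waiting slice of index $s$ will have fewer than $\beta^s$ objects outside $R$. This guarantees the condition on reserves.

The initial stage has *level* 2 and launches the requests of the modest agents. In that stage we set $B=\emptyset$. Each later stage selects a waiting slice of least index $t$, called its *leader*, and launches its request. The stage has level $t$, and $B$ denotes the $\beta^{t+1}$ best objects of $R\setminus Z$ for the leader's agent (all of them if there are fewer).

In every stage, as long as some waiting slice of index $s$ has at least $\beta^s$ objects outside $R\setminus(Z\cup B)$, we *rescue* it: we launch its request and update $Z$ and $B$. The set $Z\cup B$ only grows during this process. When no rescue remains to be made, we remove $Z\cup B$ from $R$, which restores the invariant.

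A stage with a leader is *successful* if its final $Z$ contains at most $\beta^t$ objects of the leader. In that case, just before the removal, $R\setminus Z$ misses fewer objects of the leader than there are in its head. Hence $B$ weighs at least the worth of the leader.

Once the worths of her successful leaders sum to at least $1/\alpha$, an agent is *finished*, and her waiting slices are dropped. The plan ends when no slice is waiting. Levels never decrease, and a slice rescued at level $t$ has index at least $t$.

**Counting.** Let $a$ be the number of stages with a leader, and $g$ the number of successful ones. Agent $i$ has at most $1+10d_i/\alpha$ successful stages, so $h:=N+g\le2N+D$.

Give a *charge* $\beta^{-t}$ to each object removed in a stage of level $t$. Let $z$ be the total charge of the sets $Z$. The total charge of all objects is at most $z+\beta a$.

A modest agent or a leader contributes $\beta^{-2}$ to $z$. A slice of index $s$ rescued at level $t$ contributes $\beta^{s-t-2}$. By the end of that stage it has lost at least $\beta^s$ objects, whose charges sum to at least $\beta^{s-t}\ge1$. Since slices are disjoint, at most $z+\beta a$ slices are rescued, and
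$$z\le\beta^{-2}(N+a+z+\beta a),\qquad\text{whence}\qquad z\le\frac{N+a}{\beta-1}.$$
An unsuccessful stage contributes more than 1 to $z$, so $a\le g+z$. It follows that $z\le h$ and $a\le2h$. In all, at most $a+z+\beta a\le3\beta h$ slices have their request launched.

**Execution.** We keep only the following parts of the plan.

- For a modest agent, we keep her request.
- For a finished agent, we keep the sets $B$ of her successful stages.
- For any other agent, all of her $n_i$ undiscarded slices had their request launched. We keep the requests of the $\lceil10\beta^3n_i/\alpha\rceil$ slices of highest worth.

In the last case the kept worths sum to at least $\beta^3/\alpha$. In all three cases, what is kept therefore yields utility at least $1/\alpha$.

We execute the stages in order, ensuring that the objects really available always include the current $R$. In a stage, restrict each kept request to the objects at least as good as the worst one it holds. These requests are feasible, and by (P) they accept no object of $R\setminus Z$. We serve them by Proposition 3. If $B$ is kept, the leader's agent then picks $|B|$ objects. As $B$ is still available, she obtains at least its weight and takes nothing from $R\setminus(Z\cup B)$.

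We spend one turn per kept set $B$ and at most two per kept request. The total is at most
$$2N+D+\frac{20\beta^3}{\alpha}\cdot3\beta h\ \le\ 2N+D+\frac h2\ \le\ 3N+\frac32D\ \le\ 3N+\frac{90N\Lambda}{\alpha}.\qquad∎$$

## 6 One turn per agent

When each agent has at most one turn, sincerity is no longer an assumption: an agent who never picks again cannot do better than take her best objects. We first show that such sequences reach the threshold of Corollary 1. The argument is a discrete analogue of the moving knife [8].

**Proposition 6.** *Every allocation can be $N$-approximated with at most one turn per agent.*

*Proof.* Apply Proposition 3 with one request per object of $\vec\pi$, accepting that object and the better ones. Since nobody loses, we may assume that $\vec\pi$ is generated by a sequence $\vec\sigma$ under the fixed rankings. Scale the weights so that $u_i(\pi_i)=N$.

The *need* of an unserved agent $i$ is the least number of remaining objects of $\pi_i$ whose total weight is at least 1. Let $q$ be the smallest need. Among the remaining objects in the shares of the unserved agents of need $q$, consider the one picked first in $\vec\sigma$. We serve its owner by letting her pick $q$ objects, which gives her utility at least 1.

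She prefers that object to all remaining objects of the other agents of need $q$, so her first pick is not one of theirs. Hence every other unserved agent $j$ loses fewer objects of $\pi_j$ than her need, and so loses weight less than 1. This happens to her at most $N-1$ times, so her need is always defined. ∎

With many agents, a much smaller factor is possible.

**Proposition 7.** *Every allocation can be $7(1+\ln M)$-approximated with at most one turn per agent.*

*Proof.* Let $w_t$ be the weight for $i$ of the $t$-th best object of $\pi_i$, and let $t_i$ maximize $t\,w_t$. The usual harmonic sum gives $u_i(\pi_i)\le(1+\ln M)\,t_iw_{t_i}$. Let $C_i$ consist of the $t_i$ best objects of $\pi_i$. Call an object acceptable to $i$ if it is at least as good as the worst of $C_i$.

Agent $i$ is *small* if $t_i\le3$, and we then set $q_i=1$. Otherwise she is *large*, and $q_i=\lfloor t_i/4\rfloor$. Since $q_i\ge t_i/7$, it suffices to give each agent $q_i$ acceptable objects.

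Call a set *independent* if the small agents can receive distinct acceptable objects outside it. These are the independent sets of a matroid, namely the dual of a transversal matroid [10]. The union of the sets $C_i$ of the large agents is independent.

**Ordering the large agents.** In a *virtual run* of a list of large agents, each entry picks her best object outside the span of the previous picks, if there is one. Inserting entries can only enlarge the span reached at a given point of the list. Indeed, if $U\subseteq U'$, the best object outside $U$ either lies in $U'$ or is also the best object outside $U'$.

Give each large agent a height $r_i$, initially 0. Form a list made of levels, from the highest down to level 0. Level $r$ contains $q_i$ consecutive entries of each agent with $r_i\ge r$, in a fixed order of the agents. Let $U_r$ be the span at the end of level $r$. While some agent has $C_i\subseteq U_{r_i}$, increase $r_i$ by one.

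To see that this stops, let $Q_r=\sum_{i:r_i\ge r}q_i$ and $S_r=\sum_{s\ge r}Q_s$. The sets $U_r$ only grow, so $U_r$ contains $C_i$ whenever $r_i>r$. Its rank is at most $S_r$, hence $4Q_{r+1}\le S_r$. If $S_{r+1}\ge2S_{r+2}$, then $Q_{r+1}\ge S_{r+1}/2$, and so $S_r\ge2S_{r+1}$. Downward induction from an empty level gives $S_0\ge2S_1$, that is, $S_0\le2Q_0$. Each increase of a height raises $S_0$ and leaves $Q_0$ unchanged, so the process ends.

Now keep only the entries of level $r_i$ for each agent $i$. Spans can only shrink, so some object of $C_i$ stays outside the span throughout her picks. Her $q_i$ virtual picks thus exist and are acceptable. Number the large agents $1,2,\dots$ in list order, and let $P_i$ be the set of objects that $i$ finds at least as good as her last pick. All of $P_i$ is spanned after her picks, so
$$\operatorname{rank}(P_1\cup\dots\cup P_i)\le q_1+\dots+q_i. \tag{5}$$

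**Inserting the small agents.** The virtual picks are independent. There is therefore a disjoint assignment giving $q_i$ objects of $P_i$ to each large agent and one acceptable object to each small agent. Choose one that minimizes the sum of the positions of the small agents' objects in their rankings. Subject to this, minimize the same sum for the large agents. Then nobody prefers an unassigned object to one of her own.

Draw an arc $i\to j$, for $j\ne i$, when $i$ *covets* an object of $j$, meaning that she prefers it to one of her own. We claim that there is no cycle. A cycle of small agents would allow an exchange contradicting minimality.

Any other cycle contains a path from a large agent $i$ to a large agent $j\ge i$ whose intermediate agents, if any, are small. Let $o\in P_i$ be the object coveted by $i$ on this path. Move each intermediate agent to the object she covets, so that no small agent holds $o$.

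- If $j=i$, there is at least one intermediate agent. Giving $o$ to $i$ in place of the object she lost contradicts minimality.
- If $j>i$, the objects of agents $1,\dots,i$ together with $o$ form an independent set, which contradicts (5).

We can thus call each agent after all those to whom she has an arc. In $q_i$ consecutive picks, agent $i$ then takes exactly her assigned objects. ∎

## 7 The price of sequenceability

Observation 1 and Propositions 1, 2, 4, 5 and 6 give the table of the introduction.

**Corollary 2.** *Let $M\ge N\ge2$.*

1. *For $\alpha>1$, $T^{\rm ord}(N,M,\alpha)=\Theta(N\Lambda)$.*
2. *For fixed $\delta>0$ and $1<\alpha\le(1-\delta)N$, $T(N,M,\alpha)=\Theta(N+N\Lambda/\alpha)$.*
3. *For $\alpha\ge N$, $T(N,M,\alpha)=N$.*

Let us now measure social welfare by the arithmetic mean, the geometric mean or the minimum of the utilities. The *price of sequenceability with $k$ turns* is the worst-case ratio between the optimal welfare and the best welfare generated in at most $k$ turns. Without a bound on $k$, it equals 1 by [6].

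**Corollary 3.** *Fix $b\ge4$ and let $m=M/N\ge16$. For each of the three measures, the price of sequenceability with $bN$ turns is*
$$\Theta\Big(\min\Big\{N,\frac{\ln m}{\ln\ln m}\Big\}\Big).$$

*Proof.* Write $x=\ln m/\ln\ln m$. For the upper bound, take $\alpha=Cx$ with $C$ a large constant. Then $\alpha\ge120^5$ and $\Lambda\le1+\log_\alpha m\le1+2x\le\alpha/90$. It remains to apply Proposition 5 or Proposition 6 to an optimal allocation.

For the lower bound, take $\alpha=\min\{N/2,\eta x\}$, where $\eta\in(0,1)$ is small in terms of $b$. We may assume $\alpha\ge2$, since the price is at least 1. Then $\Lambda\ge\log_\alpha m\ge x\ge\alpha/\eta$. By Proposition 1 with $\delta=1/2$, more than $bN$ turns are needed to reach an arithmetic mean of $\mu/\alpha$. The other two measures never exceed the arithmetic mean, and they also equal $\mu$ at the target. ∎

The lower bound applies in particular to one turn per agent. For $M\ge N^2$, the better of Propositions 6 and 7 is therefore optimal up to a factor $O(\log\log M)$.

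## 8 Conclusion

Pareto-optimal and CEEI allocations are sequenceable, but this cannot be strengthened to a number of turns depending only on the number of agents, even if each agent accepts to lose a fixed factor below $N$. A number of turns logarithmic in the number of objects does suffice. We have determined its order for all ordinal guarantees, and for numerical guarantees with $\alpha\le(1-\delta)N$.

Three questions remain open. We have not determined the order of $T$ when $\alpha/N$ tends to 1 from below. We do not know whether the factor $\log\log M$ can be saved with exactly one turn per agent. Finally, our bounds concern efficiency. It would be interesting to know whether envy-freeness up to one good can always be reached in a number of turns depending only on $N$.
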